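# A Sharp Lower Bound for Stationary Policies in Episodic Reinforcement Learning and the Optimality of Fictitious Discounting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fictitious discount algorithms solve an episodic problem of horizon $H$ by learning a stationary policy for a discounted one. Guo, Hu and Zhang bounded the bias of two such algorithms by $O(H^{-\sigma/2})$ and $O(H^{-\sigma})$, for $\sigma<1$. We determine how far the avoidable part of this bias, the loss against the best stationary policy, can be reduced. For mixing time $\tau$ with $1\ll\tau\ll H$, the answer is $(\kappa+o(1))\tau^2/H^2$, where $\kappa=\omega+\omega^2/2\approx0.728$ and $\omega e^\omega=1$. Achieving any smaller constant is NP-hard, even when the model is known. The constant is attained by the discount factor $1-1/(H-\omega\tau)$, and by truncated REINFORCE with discounted advantage estimates (DAE) in polynomially many episodes. In contrast, Doubly Discounted REINFORCE with small steps can lose $\Omega(\tau/H)$ for every discount factor. This reverses the ranking of the two algorithms suggested by the earlier upper bounds.

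## 1 Introduction

This paper asks how small the bias of a fictitious discount algorithm can be. Such an algorithm is scored by its mean reward $V^H$ over an episode of length $H$, but it uses a stationary policy and a discount factor $\gamma$ of its own choosing. For ergodic Markov decision processes (MDPs) and $\gamma=1-H^{-\sigma}$ with $\sigma\in(0,1)$, Guo, Hu and Zhang [1, Theorems 15 and 19] proved a bias of $O(H^{-\sigma/2})$ for Truncated DAE REINFORCE and $O(H^{-\sigma})$ for Doubly Discounted REINFORCE. They concluded that the second discount is beneficial.

The quantity they bound splits into two parts:
$$
V^{H,\star}-V^H(\pi)=\Big(V^{H,\star}-\max_{\pi'}V^H(\pi')\Big)+\mathrm{gap}(\pi),\qquad \mathrm{gap}(\pi):=\max_{\pi'}V^H(\pi')-V^H(\pi).
$$
Here $V^{H,\star}$ is the optimum over all policy sequences, and $\pi'$ ranges over randomized stationary policies. The first part is $O(1/H)$ [1, Lemmas 5 and 6] and may well be the larger one, but no algorithm with stationary output can change it. Any improvement must therefore come from $\mathrm{gap}(\pi)$. We find the smallest gap that can be guaranteed in polynomial time, including its leading constant.

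**Our approach.** The analysis has three ingredients. First, when $1/(1-\gamma)$ is close to $H$, the discounted and episodic values agree to first order, and the remainder measures how late the transient rewards arrive (Theorem 3). Second, we build the two extreme reward profiles, one early and one late, into an MDP in which profiting from the late one requires solving Label Cover (Lemmas 5 and 6). The main difficulty is to do this without losing a constant factor in the mixing time. Third, we analyze DAE REINFORCE as an approximate policy improvement method, rather than as a biased gradient method (Theorem 9).

**Contributions.** Let $\omega\approx0.567$ solve $\omega e^\omega=1$, and let $\kappa=\omega+\omega^2/2$.

- It is NP-hard to guarantee a gap of $(\kappa-\delta)\tau^2/H^2$, for any $\delta>0$ (Theorem 7). A single discounted problem gives $(\kappa+o(1))\tau^2/H^2$ (Theorem 3). So unless P = NP, fictitious discounting is asymptotically optimal among all polynomial-time methods for finding a stationary policy.
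- Truncated DAE REINFORCE attains this threshold (Theorem 10). Doubly Discounted REINFORCE with small steps misses it by a factor of order $H/\tau$, however $\gamma$ and the regularization are tuned (Theorem 12).

**Related work.** The closest work is [1], whose setting and algorithms we use. Expansions of the discounted value around $\gamma=1$ are classical [2, 3], and the first-order agreement in Lemma 2 can be read off from them. Tang et al. [4] use related expansions to bridge two discount factors.

The mean DAE update need not be a gradient [5]. Its exact infinite-horizon version nevertheless converges to the discounted optimum for tabular policies [6, 7]. Theorem 9 builds on that idea and gives a polynomial bound for sampled, truncated episodes with the log-barrier of [8]. Policy gradient with time-dependent policies is studied in [9].

On the complexity side, finite-horizon MDP problems are classified in [10]. Optimizing over memoryless policies is NP-hard under partial observation [11] and for sums of differently discounted rewards [12]. We know of no earlier approximation threshold in terms of the mixing time, nor of a result showing that a discount factor attains one. Our reduction uses potential-based rewards [13] and the standard rounding of label lists, as in [14].

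**Outline.** §2 gives the setting and the guarantee for discounted-optimal policies. §3 gives the matching lower bound. §4 and §5 treat the two REINFORCE algorithms, and §6 concludes. Proofs are in the appendix.

## 2 Problem setup and preliminaries

### 2.1 Problem setup

An MDP has $S$ states, $A$ actions, transition probabilities $p$, rewards $r$ and an initial distribution $\rho$. Policies are stationary and may be randomized. A policy $\pi$ has transition matrix $P_\pi$, stationary distribution $\mu_\pi$, reward vector $r_\pi$ and average reward $\eta(\pi)=\mu_\pi r_\pi$. Its episodic and discounted values are
$$
V^H(\pi)=\frac1H\sum_{t<H}\rho P_\pi^tr_\pi,\qquad V^\gamma(\pi)=(1-\gamma)\sum_{t\ge0}\gamma^t\rho P_\pi^tr_\pi .
$$
We write $V^{\gamma,\star}=\max_\pi V^\gamma(\pi)$ and $(pv)(s,a)=\sum_{s'}p(s'|s,a)v(s')$.

A sharp constant requires a specific notion of mixing time. We use the separation distance from an initial distribution $\xi$,
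$$
\mathrm{sep}_\pi(\xi,t)=\max_s\big(1-[\xi P_\pi^t]_s/\mu_\pi(s)\big).
$$
Its sum over $t$ is the mean of the fastest strong stationary time [15].

**Assumption 1.** Every $P_\pi$ is irreducible and aperiodic, and $\sum_{t\ge0}\mathrm{sep}_\pi(\xi,t)\le\tau$ for all $\pi$ and $\xi$, where $\tau\ge2$.

Every MDP considered in [1] satisfies this for some $\tau$, since the proof of [1, Proposition 1] bounds the entries of a fixed power of $P_\pi$ away from zero, uniformly in $\pi$. The next assumption is also taken from [1].

**Assumption 2.** Rewards lie in $[0,1]$, and $\rho_{\min}=\min_s\rho(s)>0$.

**Lemma 1.** *Given Assumption 1, let $x_t=\mathrm{sep}_\pi(\xi,t)$. Then $\xi P_\pi^t=(1-x_t)\mu_\pi+x_t\xi_t$ for some distribution $\xi_t$, and*
$$
\sum_{k\ge t}x_k\le\tau(1-1/\tau)^t,\qquad x_t\le e^{1-t/\tau}.
$$

### 2.2 Second-order connection between the episodic and discounted problems

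For $\gamma=1-1/H$, [1, Lemma 2] bounds $|V^H-V^\gamma|$ by $O(1/H)$. In fact the first-order terms cancel.

**Lemma 2.** *Given Assumption 2, suppose $d_{\rm TV}(\rho P_\pi^t,\mu_\pi)\le C_0\alpha_0^t$ for all $t$, with $\alpha_0<1$. For $\gamma=1-1/H$,*
$$
|V^H(\pi)-V^\gamma(\pi)|\le \frac{C_0}{(1-\alpha_0)^2H^2}.
$$

Shortening the effective horizon slightly gives the best constant.

**Theorem 3.** *Given Assumptions 1 and 2, let $H\ge2\tau$, $m\in[0,\omega\tau]$, $G=H-m$ and $\gamma=1-1/G$. If $V^{\gamma,\star}-V^\gamma(\hat\pi)\le\epsilon$, then*
$$
\mathrm{gap}(\hat\pi)\le\epsilon+\Big(e^{-m/\tau}+\frac{m^2}{2\tau^2}+\frac1\tau+\frac{10\tau}{G}\Big)\frac{\tau^2}{G^2}.
$$

The leading constant is $\kappa$ at $m=\omega\tau$. It is $1$ at $m=0$, a choice that needs no knowledge of $\tau$.

### 2.3 Policy gradient methods

As in [1], let $\pi_\theta(a|s)\propto e^{\theta_{s,a}}$ and $\Omega(\theta)=\frac{\lambda}{SA}\sum_{s,a}\log\pi_\theta(a|s)$. At iteration $k$, sample $N$ episodes under $\pi_{\theta^k}$. With a bounded baseline $b$ that is independent of these episodes, put
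$$
\psi_h^i=\nabla_\theta\log\pi_{\theta^k}(a_h^i|s_h^i)\Big(\sum_{h'=h}^{H-1}\gamma^{h'-h}r^i_{h'}-b(s_h^i)\Big).
$$
*Truncated DAE REINFORCE* sets $\theta^{k+1}=\theta^k+\alpha^k\hat g_k$, and *Doubly Discounted REINFORCE* sets $\theta^{k+1}=\theta^k+\alpha^k\tilde g_k$, where
$$
\hat g_k=\frac1{N\lfloor\beta H\rfloor}\sum_{i=1}^N\sum_{h<\lfloor\beta H\rfloor}\psi_h^i+\nabla\Omega(\theta^k),\qquad
\tilde g_k=\frac1N\sum_{i=1}^N\sum_{h<H}\gamma^h\psi_h^i+\nabla\Omega(\theta^k).
$$

## 3 Lower bound for all efficient algorithms

A *Label Cover* instance is a bipartite multigraph on $W\cup U$ without isolated vertices, with a map $\phi_e:[R]\to[R]$ for each edge $e=(w,u)$. A labeling $l$ satisfies $e$ if $\phi_e(l(w))=l(u)$. Let $\mathrm{val}$ be the largest fraction of edges satisfied by one labeling. The following is the standard consequence of the PCP theorem and parallel repetition.

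**Proposition 4** ([16, 17]). *For every $\varepsilon\in(0,1)$ there is an $R$ for which it is NP-hard to distinguish $\mathrm{val}=1$ from $\mathrm{val}\le\varepsilon^2$.*

Our MDP has a gate for each pair $(u,i)\in U\times[R]$. A closed gate leads to early rewards, and an open gate leads to late rewards with a slightly larger total. An open gate is profitable at the start of an episode. At a uniformly random time it causes a small loss, because the episode may end before the rewards arrive. A stationary policy cannot tell these visits apart. It must open few gates and still find an open one at the start, which is a labeling problem.

**Parameters.** Fix a rational $\varepsilon\in(0,1/100]$ and a Label Cover instance with $R\ge2$. Let $p_w$ and $p_u$ be the probabilities that a uniform edge contains $w$ and $u$, respectively. For integers $\tau$ and $H$, let $n=\lfloor(1-2\varepsilon)\tau\rfloor-2$, and suppose
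$$
n\ge1/\varepsilon,\qquad H\ge2Rn/\varepsilon^2,\qquad (H/\tau)e^{-H/\tau}\le\varepsilon. \tag{1}
$$
These conditions hold once $\tau$ and $H/\tau$ are large enough in terms of $\varepsilon$ and $R$. Put $q=1/n$, and let $m$ be the least positive integer with $n(1-q)^m\le m$. Define
$$
b=n(1-q)^m,\qquad \zeta=\varepsilon^2q,\qquad c=\frac{2\varepsilon n^2R}{\zeta H^2}.
$$
By (1), $cH\le\varepsilon n^2$ and $c\le\varepsilon n$.

**Transitions.** The action set is $[R]$. A *reset* draws the next state from a distribution $\nu$. The table defines the transitions, $\nu$, and a potential $v$.

| State | Transition | $\nu$ | $v$ |
|---|---|---|---|
| $w\in W$ | under action $j$, draw a uniform edge $e=(w,u)$ at $w$ and go to $(u,\phi_e(j))$ | $\zeta p_w/R$ | $b+c$ |
| gate $(u,i)$ | action 1 ("open") goes to $L_0$; the others go to $F_0$ | $4\zeta p_u/R$ | $b+c$ |
| $L_k$, $0\le k<m$ | reset with probability $q$, else go to $L_{k+1}$ | $8\zeta$ | $n(1-q)^{m-k}$ |
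| $L_m$ | reset with probability $q$, else stay | $8\varepsilon$ | $n$ |
| $F_k$, $0\le k<m$ | go to $F_{k+1}$, or reset if $k=m-1$ | $8\zeta(1-q)^{-k}$ | $(b+c)(1-k/m)$ |
| home $o$ | reset with probability $q$, go to each $(u,i)$ with probability $\zeta p_u/R$, else stay | remaining mass | chosen so that $\nu v=0$ |

**Rewards and initial distribution.** Set
$$
\tilde r(s,a)=v(s)-\Big(1-\frac1H\Big)(pv)(s,a)-c\,\mathbf 1\{s\text{ is a gate},\,a=1\},\qquad r=\frac{\tilde r+12\varepsilon}{1+15\varepsilon}. \tag{2}
$$
Up to $O(\varepsilon)$, the reward is $1$ on the early path $F$ and at the end $L_m$ of the late path, and $0$ elsewhere. Let $\rho=(1-\varepsilon)\sum_wp_w\delta_w+\varepsilon\nu$.

**Lemma 5.** *This MDP satisfies Assumption 1 with parameter $\tau$, and Assumption 2.*

For a policy $\pi$, let $x_{u,i}$ be its probability of opening gate $(u,i)$. With $e=(w,u)$ a uniform edge and $j\sim\pi(\cdot|w)$, define
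$$
\mathrm{succ}(\pi)=\mathbf E\,x_{u,\phi_e(j)},\qquad \mathrm{cost}(\pi)=\sum_up_u\sum_ix_{u,i}.
$$
Let $\tilde V^H$ be the episodic value for $\tilde r$, and put $Z(\pi)=\big(H^2\tilde V^H(\pi)-H\rho v-m^2/2\big)/n^2$. Since $\tau=(1+O(\varepsilon))n$,
$$
\max_{\pi'}Z(\pi')-Z(\pi)=(1+O(\varepsilon))\frac{H^2}{\tau^2}\,\mathrm{gap}(\pi). \tag{3}
$$

**Lemma 6.** *There is an absolute constant $C$ such that every policy satisfies*
$$
\kappa\,\mathrm{succ}(\pi)-10\varepsilon\,\mathrm{cost}(\pi)-C\varepsilon\le Z(\pi)\le\kappa\,\mathrm{succ}(\pi)-\varepsilon\,\mathrm{cost}(\pi)+C\varepsilon .
$$

Together with Proposition 4, these lemmas give the main result.

**Theorem 7.** *For every $\delta\in(0,\kappa)$ there is an $M$ such that the following holds for all integers $\tau\ge M$ and $H\ge M\tau$. Given an MDP with rational data and at most $M$ actions that satisfies Assumptions 1 and 2, it is NP-hard to find a stationary policy with*
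$$
\mathrm{gap}(\pi)\le(\kappa-\delta)\frac{\tau^2}{H^2}.
$$
*The parameters $\tau$ and $H$ may be fixed, or may grow polynomially with the size of the Label Cover instance.*

For discounted-optimal policies no complexity assumption is needed, even if $\gamma$ is tuned to the instance.

**Corollary 8.** *For every $\delta>0$, and all sufficiently large $\tau$ and $H/\tau$, there is an MDP satisfying Assumptions 1 and 2 in which, for every $\gamma\in[0,1)$, some $\gamma$-optimal policy has gap at least $(\kappa-\delta)\tau^2/H^2$.*

**Remark 1.** Given the model, one can simulate a learning algorithm and evaluate each of its iterates. So unless $\mathrm{NP}\subseteq\mathrm{BPP}$, Theorem 7 also limits best-iterate guarantees, like those of [1], for every polynomial-time learner.

**Remark 2.** By Lemma 1, the hard instances satisfy the mixing condition of Lemma 2 with $C_0=e$ and $\alpha_0=e^{-1/\tau}$. Hence the order $(1-\alpha_0)^{-2}H^{-2}$ is also optimal when mixing is measured in total variation.

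## 4 DAE REINFORCE algorithm

The gradient error bound in [1, Lemma 11] contains the term $\gamma^{(1-\beta)H}$, which does not vanish when $1-\gamma\approx1/H$. However, the expected truncation error of an *advantage* decays at the mixing rate, whatever $\gamma$ is. This lets us use the discount factors required by Theorem 3.

**Theorem 9.** *Given Assumptions 1 and 2, let $\epsilon,\delta\in(0,1)$, $0\le\gamma\le1-1/H$ and*
$$
\ell=\Big(\frac{\epsilon\rho_{\min}}{360SA^3H^3}\Big)^2 .
$$
*Suppose $H\ge2\tau\log(16\tau/\ell)$. Run Truncated DAE REINFORCE with $\beta=1/2$, zero baseline, $\theta^0=0$, $\lambda=SA\ell$ and a constant step size $0<\alpha\le\ell^2/(4H^3)$. Put*
$$
T=\Big\lceil\frac{2A\log(8eH/\ell)}{\alpha\ell}\Big\rceil,\qquad K=T\big(\lfloor4SH/\epsilon\rfloor+1\big).
$$
*If $N\ge128H^2\ell^{-2}\log(2SAK/\delta)$, then with probability at least $1-\delta$,*
$$
\min_{k\le K}\big(V^{\gamma,\star}-V^\gamma(\pi_{\theta^k})\big)\le\epsilon .
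$$

Taking $\epsilon=H^{-2}$ and the largest allowed step size, and applying Theorem 3, gives the episodic guarantee.

**Theorem 10.** *Given Assumptions 1 and 2, suppose $H\ge C\tau\log(SAH/\rho_{\min})$ for a large absolute constant $C$. Let $\gamma=1-1/(H-\omega\tau)$. With a number of episodes polynomial in $S$, $A$, $H$, $1/\rho_{\min}$ and $\log(1/\delta)$, Truncated DAE REINFORCE satisfies*
$$
\min_{k\le K}\mathrm{gap}(\pi_{\theta^k})\le\Big(\kappa+O\Big(\frac1\tau+\frac\tau H\Big)\Big)\frac{\tau^2}{H^2}
$$
*with probability at least $1-\delta$. For $\gamma=1-1/H$, the same holds with $1$ in place of $\kappa$.*

In §3, the quantities $S$, $A$ and $1/\rho_{\min}$ are polynomial in $\tau$ and the instance size, and do not depend on $H$. Theorem 7 therefore applies within the range of horizons covered by Theorem 10.

## 5 Doubly Discounted REINFORCE algorithm

The estimator $\tilde g_k$ is unbiased for the gradient of $J^\gamma(\pi_\theta)+\Omega(\theta)$, where
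$$
J^\gamma(\pi)=\sum_{t<H}\gamma^t\rho P_\pi^tr_\pi .
$$
When $1-\gamma\ge1/(4H)$, this objective can have the wrong maximizer. For larger $\gamma$, it can have a barrier between the uniform policy $\pi_0$ and all good policies. The next lemma covers both cases.

**Lemma 11.** *There are absolute constants $c_0,M_0>0$ such that the following holds for all $\tau\ge12$, $H\ge M_0\tau$ and $\gamma\in[0,1]$. There is an MDP satisfying Assumptions 1 and 2, with at most three states, $O(H/\tau)$ actions and uniform $\rho$. For this MDP there are a linear function $x(\pi)$, numbers $x_2>x_1>x(\pi_0)$ and $\iota>0$ such that*

1. *if $x(\pi)\in[x_1,x_2]$, then $J^\gamma(\pi)\le J^\gamma(\pi_0)-\iota$;*
2. *if $x(\pi)\le x_1$, then $\mathrm{gap}(\pi)\ge c_0\tau/H$.*

**Theorem 12.** *On this MDP, for every $\lambda\ge0$, every bound on the baseline and every $\delta\in(0,1)$, there is an $\bar\alpha>0$ with the following property. Run Doubly Discounted REINFORCE from $\theta^0=0$ for $K\le\infty$ iterations, with $0\le\alpha^k\le\bar\alpha$ and $\sum_{k<K}(\alpha^k)^2/N\le\bar\alpha$. Then, with probability at least $1-\delta$, every iterate has gap at least $c_0\tau/H$.*

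**Comparison with DAE REINFORCE.**

| Algorithm | Bound on the gap implied by [1] | Worst-case gap shown here |
|---|---|---|
| Truncated DAE REINFORCE | $O(H^{-\sigma/2})$ | at most $(\kappa+o(1))\tau^2/H^2$ |
| Doubly Discounted REINFORCE | $O(H^{-\sigma})$ | at least $c_0\tau/H$ for every $\gamma$, with small steps |
| Any polynomial-time algorithm | none | at least $(\kappa-o(1))\tau^2/H^2$, unless P = NP |

Theorem 9 allows arbitrarily small steps and arbitrarily large batches. Once $H\ge C\tau\log H$, the two algorithms are thus separated on the same MDP, with the same step size and batch size. This is consistent with the upper bounds of [1], but it shows that their order does not reflect the best bias each algorithm can reach.

## 6 Conclusion and extensions

In ergodic MDPs, the avoidable bias of fictitious discounting can be reduced to $(\kappa+o(1))\tau^2/H^2$, and no efficient method does better unless P = NP. The optimal constant is attained by subtracting about $0.567$ mixing times from the episode length.

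Several questions remain. The constant $\kappa$ is specific to Assumption 1, and for total variation we determine only the order. The polynomial in Theorem 10 is large, and we have not tried to optimize it. Theorem 12 does not cover steps or noise large enough to cross the barrier.

# Appendix

Inequalities between vectors are entrywise, and all constants in $O(\cdot)$ are absolute. Auxiliary notation is local to each appendix.

## A Preliminary facts

### A.1 Proof of Lemma 1

The decomposition restates $\xi P_\pi^t\ge(1-x_t)\mu_\pi$. Multiplying it by $P_\pi^k$ gives $x_{t+k}\le x_t\,\mathrm{sep}_\pi(\xi_t,k)$. Hence $x_t$ is nonincreasing, and $X_t=\sum_{k\ge t}x_k$ satisfies
$$
X_t\le\tau x_t=\tau(X_t-X_{t+1}).
$$
With $X_0\le\tau$, this proves the first bound. The second is trivial for $t\le\tau$. For $t>\tau$, take $j=\lceil\tau\rceil-1$ and use $\tau x_t\le X_{t-j}\le\tau e^{-(t-j)/\tau}$. ∎

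### A.2 Proofs of Lemma 2 and Theorem 3

For $\gamma=1-1/G$, put $f_t=\rho P_\pi^tr_\pi-\eta(\pi)$ and $e_t=\mathbf 1\{t<H\}/H-\gamma^t/G$. Since $\sum_te_t=0$,
$$
V^H(\pi)-V^\gamma(\pi)=\sum_te_tf_t .
$$

*Proof of Lemma 2.* For $G=H$ we have $|e_t|\le t/H^2$, both when $t<H$ and when $t\ge H$. Also $|f_t|\le C_0\alpha_0^t$. Summing over $t$ proves the claim. ∎

*Proof of Theorem 3.* Let $x_t=\mathrm{sep}_\pi(\rho,t)$, with tail sums $X_t$. We have
$$
0\le\gamma^t-1+\frac tG\le\frac{t^2}{2G^2},\qquad \frac1H-\frac1G=-\frac m{G^2}+\frac{m^2}{HG^2},\qquad \frac{\mathbf 1\{t\ge H\}}H\le\frac{t^2}{G^3}.
$$
Thus $|e_t-(t-m)/G^2|\le(m^2+\tfrac32t^2)/G^3$. By Lemma 1, $|f_t|\le x_t$ and $\sum_tt^2x_t=\sum_{t\ge1}(2t-1)X_t\le2\tau^3$. Therefore
$$
\Big|V^H(\pi)-V^\gamma(\pi)-\frac1{G^2}\sum_t(t-m)f_t\Big|\le\frac{4\tau^3}{G^3}. \tag{4}
$$

Next, Lemma 1 and $x_t\le1$ give
$$
\sum_t(t-m)_+x_t=\int_m^\infty X_{\lfloor u\rfloor+1}\,du\le\Sigma_+:=\tau^2e^{-m/\tau},\qquad
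\sum_t(m-t)_+x_t\le\Sigma_-:=\frac{m^2}2+m .
$$
As $m\le\omega\tau$ and $\tau\ge2$, we have $\Sigma_-\le\omega\tau^2\le\Sigma_+\le\tau^2$. With $\eta=\eta(\pi)$, the decomposition in Lemma 1 gives $-\eta x_t\le f_t\le(1-\eta)x_t$. Hence
$$
-\eta\Sigma_+-(1-\eta)\Sigma_-\le\sum_t(t-m)f_t\le(1-\eta)\Sigma_++\eta\Sigma_-. \tag{5}
$$

Let $\pi$ maximize $V^H$. Apply (4) and (5) to both $\pi$ and $\hat\pi$, and use $V^\gamma(\pi)\le V^\gamma(\hat\pi)+\epsilon$. This gives
$$
\mathrm{gap}(\hat\pi)\le\epsilon+\frac{\Sigma_++\Sigma_-+(\eta(\hat\pi)-\eta(\pi))(\Sigma_+-\Sigma_-)}{G^2}+\frac{8\tau^3}{G^3}.
$$
Every policy has $|V^H-\eta|\le\tau/H$, and $V^H(\hat\pi)\le V^H(\pi)$. So $\eta(\hat\pi)-\eta(\pi)\le2\tau/G$, and the theorem follows. ∎

## B Proofs for the lower bound

We first estimate $m$ and $b$. Clearly $m\le n$, and $0\le e^{-k/n}-(1-q)^k\le q$ for $k\le n$. The function $z-e^{-z}$ vanishes at $\omega$ and has slope at least $1$. The definition of $m$ and $n\ge100$ therefore give
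$$
|m-\omega n|\le1,\qquad m-2\le b\le m,\qquad (1-q)^{-(m-1)}<\frac n{m-1}\le2 . \tag{6}
$$

### B.1 Proof of Lemma 5

**Rewards.** By (6), $\nu(F_k)\le16\zeta$. The mass of $\nu$ outside $o$ is at most $5\zeta+24m\zeta+8\varepsilon\le9\varepsilon$. Thus $\nu$ and $\rho$ are strictly positive distributions. Outside $o$ we have $0\le v\le n$, so $-10\varepsilon n\le v(o)\le0$.

Using $\nu v=0$, the quantity $v-pv-c\mathbf 1\{\text{open}\}$ equals

- $0$ on $W$, at the gates, and at $L_k$ for $k<m$;
- $1$ at $L_m$;
- $(b+c)/m\in[0,1+2\varepsilon]$ at each $F_k$;
- $(q+\zeta)v(o)-\zeta(b+c)\in[-11\varepsilon,0]$ at $o$.

Since $|pv|/H\le\varepsilon$, we get $\tilde r\in[-12\varepsilon,1+3\varepsilon]$, so $r\in[0,1]$.

**Resets.** Fix a policy $\pi$. Let $T\ge1$ be the time of the first state drawn by a reset. Its mean is $n$ from any $L_k$ and at most $m$ from any $F_k$. It is thus at most $n+1$ from a gate and $n+2$ from $W$. From $o$ it is at most $(1+\zeta(n+1))/(q+\zeta)\le n+1$. So $\mathbf ET\le n+2$ from every start. As $\nu>0$ and $o$ has a self-loop, $P_\pi$ is irreducible and aperiodic.

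**A reset nearly restores stationarity.** Let $Q_\pi$ be the substochastic matrix of the moves that are not resets. We claim
$$
\nu Q_\pi\le(1-q+\varepsilon q)\nu. \tag{7}
$$
To verify this, consider the mass that each state receives.

- States in $W$ receive nothing.
- Gate $(u,i)$ receives at most $\zeta p_u/R$ from $o$, and at most the same from $W$. This is at most half its $\nu$-mass.
- Each of $L_0$ and $F_0$ receives at most $4\zeta$, half its $\nu$-mass.
- The states $o$, $L_k$ and $F_k$ with $0<k<m$ receive at most $1-q$ times their $\nu$-mass.
- $L_m$ receives $(1-q)(8\varepsilon+8\zeta)\le(1-q+\varepsilon q)8\varepsilon$.

Let $\mathcal D$ be the set of distributions $\xi$ with $(1-2\varepsilon)\xi\le\nu$. The reset probability under $\xi$ is at most $q+\xi(F_{m-1})$. For $\xi\in\mathcal D$, (7) gives
$$
(1-2\varepsilon)\xi P_\pi\le\big(1-q+\varepsilon q+(1-2\varepsilon)q+16\zeta\big)\nu\le\nu .
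$$
Hence $\nu P_\pi^j\in\mathcal D$ for all $j$, and in the limit $\mu_\pi\in\mathcal D$. Equivalently,
$$
\nu=(1-2\varepsilon)\mu_\pi+2\varepsilon\nu'\quad\text{for some distribution }\nu'. \tag{8}
$$

**Mixing time.** By (8), we may mark each reset as *good* independently with probability $1-2\varepsilon$, drawing from $\mu_\pi$ at good resets and from $\nu'$ at the others. Let $T^*$ be the time of the first state drawn by a good reset. Then
$$
\mathbf ET^*\le\frac{n+2}{1-2\varepsilon}\le\tau,\qquad \mathbf E[T^*-T]\le2\varepsilon\tau. \tag{9}
$$
Conditionally on $T^*\le t$, the state $s_t$ has law $\mu_\pi$. So $\mathrm{sep}_\pi(\xi,t)\le\Pr(T^*>t)$, and summing over $t$ proves Assumption 1. ∎

### B.2 Proof of Lemma 6

Write $v_t=\rho P_\pi^tv$ and $\bar v=\mu_\pi v$. Let $\mathcal N$ be the expected number of gate openings at times $0,\dots,H-1$. Telescoping (2) gives the identity
$$
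H^2\tilde V^H(\pi)-H\rho v=\sum_{t=1}^H(v_t-v_H)-cH\mathcal N. \tag{10}
$$

**The potential term.** Lemma 1 gives $|v_t-\bar v|\le2n\,\mathrm{sep}_\pi(\rho,t)$. The sum in (10) thus differs from $\sum_{t\ge0}(v_t-\bar v)$ by at most
$$
2n\big(1+\tau e^{-H/\tau}+He^{1-H/\tau}\big)=O(\varepsilon n^2),
$$
using (1). By (8) and $\nu v=0$, we have $\bar v=O(\varepsilon n)$. Since the chain is stationary from time $T^*$ on, (9) yields
$$
\sum_{t\ge0}(v_t-\bar v)=\mathbf E\sum_{t<T^*}\big(v(s_t)-\bar v\big)=\mathbf E\sum_{t<T}v(s_t)+O(\varepsilon n^2).
$$

The component $\varepsilon\nu$ of $\rho$ contributes $O(\varepsilon n^2)$ to the last expectation, as do the first two steps. Starting from $\sum_wp_w\delta_w$, the state at time $2$ is $L_0$ with probability $\mathrm{succ}(\pi)$, and $F_0$ otherwise. By (6), the expected sums of $v$ up to the reset are
$$
\begin{aligned}
\text{from }L_0:&\quad\sum_{k<m}(1-q)^k\,n(1-q)^{m-k}+(1-q)^mn^2=b(m+n)=(\omega^2+\omega+O(\varepsilon))n^2,\\
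\text{from }F_0:&\quad(b+c)(m+1)/2=(\omega^2/2+O(\varepsilon))n^2 .
\end{aligned}
$$
Consequently,
$$
\sum_{t=1}^H(v_t-v_H)=\frac{m^2}2+\big(\kappa\,\mathrm{succ}(\pi)+O(\varepsilon)\big)n^2. \tag{11}
$$

**The opening term.** At most one gate is visited before $T$. Given $T$, the law of $s_{T+j}$ is $\nu P_\pi^j\in\mathcal D$. Every distribution in $\mathcal D$ gives mass at most $5\zeta p_u/R$ to $(u,i)$, and at least $0.9$ to $o$. Using the transitions out of $o$ for $j\ge1$, and the definition of $\nu$ for $j=0$, we get
$$
0.9\,\zeta p_u/R\le[\nu P_\pi^j]_{(u,i)}\le5\zeta p_u/R .
$$
Since $0.9\,\mathbf E(H-T)_+\ge0.9(H-n-2)\ge H/2$, it follows that
$$
\frac{H\zeta}{2R}\mathrm{cost}(\pi)\le\mathcal N\le1+\frac{5H\zeta}R\mathrm{cost}(\pi).
$$
By the choice of $c$,
$$
\varepsilon\,\mathrm{cost}(\pi)\le cH\mathcal N/n^2\le\varepsilon+10\varepsilon\,\mathrm{cost}(\pi).
$$
Substituting this and (11) into (10) proves the lemma. ∎

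### B.3 Proofs of Theorem 7 and Corollary 8

*Proof of Theorem 7.* Choose $\varepsilon$ to be a small multiple of $\delta$, take $R$ from Proposition 4, and take $M\ge R$ large enough for (1). The MDP can be built in time polynomial in $H$ and the instance size.

Suppose $\mathrm{val}=1$, and let $l$ satisfy every edge. Play $l(w)$ at each $w$, and open exactly the gates $(u,l(u))$. This policy has $\mathrm{succ}=\mathrm{cost}=1$, so Lemma 6 gives
$$
\max_\pi Z(\pi)\ge\kappa-O(\varepsilon). \tag{12}
$$

Now suppose $\mathrm{val}\le\varepsilon^2$, and let $\pi$ be any policy. Call $u$ *heavy* if $\sum_ix_{u,i}>1/\varepsilon$. By Markov's inequality, the heavy vertices have total weight at most $\varepsilon\,\mathrm{cost}(\pi)$.

Label the vertices independently at random. Draw $l(w)$ from $\pi(\cdot|w)$. Give each non-heavy $u$ the label $i$ with probability at least $\varepsilon x_{u,i}$, and label heavy vertices arbitrarily. The expected fraction of satisfied edges is at least $\varepsilon\big(\mathrm{succ}(\pi)-\varepsilon\,\mathrm{cost}(\pi)\big)$. Hence $\mathrm{succ}(\pi)-\varepsilon\,\mathrm{cost}(\pi)\le\varepsilon$. Since $\kappa<1$, Lemma 6 gives $Z(\pi)\le(C+1)\varepsilon$.

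Let $\hat\pi$ have gap at most $(\kappa-\delta)\tau^2/H^2$. If $\mathrm{val}=1$, then (3) and (12) give $Z(\hat\pi)\ge\delta-O(\varepsilon)>\delta/2$. If $\mathrm{val}\le\varepsilon^2$, then $Z(\hat\pi)<\delta/2$. The rational number $Z(\hat\pi)$ is computable by $H$ matrix-vector products, so $\hat\pi$ decides the problem in Proposition 4. ∎

*Proof of Corollary 8.* Use a single edge with the identity map and $R=\lceil1/\varepsilon\rceil$. Then (12) holds. All gates have the same rewards and outgoing transitions, so for every $\gamma$ some $\gamma$-optimal policy opens all of them or none. In both cases $\mathrm{cost}=R\cdot\mathrm{succ}$, so $Z\le C\varepsilon$ by Lemma 6. Now apply (3) with $\varepsilon$ small. ∎

## C Proof for DAE REINFORCE algorithm

We prove Theorem 9. Write $\pi^k=\pi_{\theta^k}$. Let $v^k$ and $Q^k$ be its unnormalized discounted value functions, which lie in $[0,H]$. Let $D^k(s,a)=Q^k(s,a)-v^k(s)$.

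**Step 1: the update.** Put $n=\lfloor H/2\rfloor$ and
$$
w^k(s)=\frac1n\sum_{h<n}[\rho P_{\pi^k}^h]_s\ \ge\ w_0:=\rho_{\min}/H .
$$
Let $\Delta_j(s,a)=\mathbf E[r_j|s_0=s,a_0=a]-\mathbf E[r_j|s_0=s]$ under $\pi^k$. Given $\theta^k$, the $(s,a)$ coordinate of $\hat g_k-\nabla\Omega(\theta^k)$ has mean
$$
\frac1n\sum_{h<n}[\rho P_{\pi^k}^h]_s\,\pi^k(a|s)\sum_{j<H-h}\gamma^j\Delta_j(s,a).
$$
The inner sum extended to infinity is $D^k(s,a)$. For $j\ge1$, both terms of $\Delta_j$ have the form $\xi P_{\pi^k}^{j-1}r_{\pi^k}$. As $H-h-1\ge H/2$, Lemma 1 bounds the omitted tail by $2\tau e^{-H/(2\tau)}\le\ell/8$.

Each episode contributes a number in $[-H,H]$ to this coordinate. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all sampling errors for $k<K$ are at most $\ell/8$. We work on this event, on which
$$
\hat g_k(s,a)=w^k(s)\pi^k(a|s)D^k(s,a)+\ell\big(1-A\pi^k(a|s)\big)+\xi_k(s,a),\qquad|\xi_k(s,a)|\le\ell/4. \tag{13}
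$$
Also $|\hat g_k(s,a)|\le2H$, so each parameter moves by at most $1$ per step.

**Step 2: the parameters stay bounded.** We have $\sum_a\hat g_k(s,a)=0$, so $\sum_a\theta^k_{s,a}=0$. Let $L=\log(8H/\ell)$. If $\theta^k_{s,a}\le-L$, then $\pi^k(a|s)\le\ell/(8H)$, and (13) gives $\hat g_k(s,a)\ge\ell/2>0$. By induction, every coordinate stays at least $-(L+1)$. It therefore also stays at most $(A-1)(L+1)$, and so remains in an interval of length $A(L+1)$.

**Step 3: values almost never decrease.** Fix $s$ and let $\varphi(t)=\sum_a\pi_{\theta^k+t\hat g_k}(a|s)D^k(s,a)$. Then $\varphi(0)=0$ and $\varphi'(0)=\sum_ay_a\hat g_k(s,a)$, where $y_a=\pi^k(a|s)D^k(s,a)$. By (13), $\hat g_k(s,a)=w^k(s)y_a+z_a$ with $\|z\|_2\le\|z\|_1\le3A\ell$. Completing the square gives
$$
\varphi'(0)\ge-\frac{9A^2\ell^2}{4w_0}.
$$
Moreover, $\varphi''(t)=\mathbf E[(D^k-\mathbf ED^k)(\hat g_k-\mathbf E\hat g_k)^2]$, with expectations over $a\sim\pi_{\theta^k+t\hat g_k}(\cdot|s)$. So $|\varphi''|\le4H^3$, and the bound on $\alpha$ gives $\varphi(\alpha)\ge-3\alpha A^2\ell^2/w_0$.

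Let $u$ be the vector of the numbers $\varphi(\alpha)$ over all states. The Bellman equations give
$$
v^{k+1}-v^k=(I-\gamma P_{\pi^{k+1}})^{-1}u\ge-3\alpha HA^2\ell^2/w_0 .
$$
We have $T\le3A(L+1)/(\alpha\ell)$ and $L+1\le5\sqrt{H/\ell}$. Over at most $T$ steps, then, no coordinate of $v^k$ or $Q^k$ falls by more than
$$
\frac{9A^3H^2(L+1)\ell}{\rho_{\min}}\le d:=\frac{\epsilon}{8S}.
$$

**Step 4: progress.** Suppose $V^{\gamma,\star}-V^\gamma(\pi^k)>\epsilon$ and $k+T\le K$. Applying the identity of Step 3 with an optimal policy in place of $\pi^{k+1}$ shows $V^{\gamma,\star}-V^\gamma(\pi^k)\le\max D^k$. Hence $D^k(s,a)>\epsilon$ for some $(s,a)$.

Whenever $D^j(s,a)\ge\epsilon/2$, (13) and $w_0\epsilon/2\ge A\ell$ give $\hat g_j(s,a)\ge3\ell/4$. If this held for all $j\in[k,k+T)$, then $\theta_{s,a}$ would rise by at least $\frac32A(L+1)$, contradicting Step 2.

So $D^j(s,a)<\epsilon/2$ for some such $j$. Since $Q^j\ge Q^k-d$, we get $v^j(s)\ge v^k(s)+\epsilon/2-d$. Using Step 3 again,
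$$
\sum_{s'}\big(v^{k+T}(s')-v^k(s')\big)\ge\epsilon/2-(S+1)d\ge\epsilon/4 .
$$
The sum $\sum_{s'}v^k(s')$ lies in $[0,SH]$, so this cannot happen at every $k=0,T,\dots,K-T$. ∎

## D Proofs for Doubly Discounted REINFORCE algorithm

### D.1 Proof of Lemma 11

Let $q=6/\tau\le1/2$ and $\Lambda=qH$. Both examples below have $P_\pi=(1-q)I+q\Gamma_\pi$, for a stochastic matrix $\Gamma_\pi$ with
$$
\Gamma_\pi^3(s,\cdot)\ge\mu_\pi/2\quad\text{for all }s. \tag{14}
$$
The separation distance after $j$ steps of $\Gamma_\pi$ is then at most $2^{-\lfloor j/3\rfloor}$, and these bounds sum to $6$. We have $P_\pi^t=\sum_j\Pr(\mathrm{Bin}(t,q)=j)\Gamma_\pi^j$ and $\sum_t\Pr(\mathrm{Bin}(t,q)=j)=1/q$. So Assumption 1 holds with parameter $6/q=\tau$.

We specify rewards $\tilde r\in[-2,2]$, with objectives $\tilde J^\gamma$, and use $r=(\tilde r+2)/4$. A difference of a positive constant in $q\tilde J^1$ is a difference of order $\tau/H$ in $V^H$.

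**Case 1: $\gamma\le1-1/(4H)$.** The states are $o$ and $z$, with $\Gamma_\pi(z,o)=1$ and $\Gamma_\pi(o,z)=x$. Two actions give $x=1/6$ and $x=1/2$, so $x(\pi_0)=1/3$. We have $\mu_\pi(z)=x/(1+x)$. Every row of $\Gamma_\pi$ gives $o$ mass at least $1/2$, which implies (14). Take $x_1=2/5$ and $x_2=1/2$.

Let $v=\mathbf 1_z/q$, $\gamma_0=1-1.04/H$ and $\tilde r=v-\gamma_0pv$. With $p_t=\Pr(s_t=z)$, for every $g\in[0,1]$,
$$
q\tilde J^g=p_0+(g-\gamma_0)\sum_{t=1}^Hg^{t-1}p_t-g^Hp_H. \tag{15}
$$
The recursion $p_{t+1}=(1-q)p_t+qx(1-p_t)$ shows that $p_t$ is strictly increasing in $x$ for $t\ge1$. If $\gamma\le\gamma_0$, then $\tilde J^\gamma$ is therefore strictly decreasing in $x$, which gives property 1.

For $g\ge\gamma_0$, put $G_g=\sum_{t<H}g^t$. Lemma 1 turns (15) into
$$
q\tilde J^g=p_0+\big(1.04\,G_g/H-1\big)\mu_\pi(z)+O(\tau/H).
$$
Since $(1-1/(4H))^H\ge(11/12)^3$, we have $G_\gamma\le4H(1-(11/12)^3)\le0.92H$. The coefficient of $\mu_\pi(z)$ is thus at most $-0.04$ for $g=\gamma$, and it equals $0.04$ for $g=1$. At $x=1/3,\,2/5,\,1/2$, the values of $\mu_\pi(z)$ are $1/4,\,2/7,\,1/3$. For large $M_0$, this gives property 1 when $\gamma>\gamma_0$, and property 2 for all $\gamma$ in this case.

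**Case 2: $\gamma>1-1/(4H)$.** The states are $o,d,z$, with $\Gamma_\pi(o,d)=y$ and $\Gamma_\pi(d,z)=x$. All remaining mass in each row goes to $o$. There are $A=\lceil4096\Lambda\rceil$ actions. At both $o$ and $d$, action $a$ gives the forward probability $f_a$, where $f_1=1/2$ and $f_a=1/A$ for $a\ne1$.

Thus $x,y\in[1/A,1/2]$ and $\mu_\pi=(1,y,xy)/(1+y+xy)$. Every row of $\Gamma_\pi^3$ is at least $(1,y,xy)/2$, so (14) holds. Take $x_1=1/64$ and $x_2=1/32$.

Let $v=-\mathbf 1_z/q$ and $\tilde r=v-\gamma pv-\Delta$, where
$$
\Delta(o,a)=\frac{f_a}{8\Lambda},\qquad \Delta(d,a)=\frac{f_a}{4\Lambda},\qquad \Delta(z,a)=0 .
$$
With $p_t$ now denoting the law of $s_t$, telescoping gives
$$
\Phi:=q\tilde J^\gamma+\rho(z)=\gamma^Hp_H(z)-\frac1H\sum_{t<H}\gamma^t\Big(\frac y8p_t(o)+\frac x4p_t(d)\Big).
$$
For $t\le H$ we have $\gamma^t\ge3/4$, $p_t(o)\ge1/3$ and $p_t(d)\ge(1-q)^t/3$. Also $\sum_{t<H}(1-q)^t\ge1/(2q)$, and $p_H(z)\le xy+e^{1-H/\tau}$ by Lemma 1. Hence
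$$
\Phi\le xy-\frac y{32}-\frac x{32\Lambda}+e^{1-H/\tau}.
$$
For $x\in[x_1,x_2]$ and large $M_0$, this is at most $-1/(4096\Lambda)$. Under $\pi_0$ we have $x,y\le2/A<x_1$, so $\Phi\ge-1/(2A)\ge-1/(8192\Lambda)$. This proves property 1.

For the undiscounted objective, telescoping and Lemma 1 give
$$
q\tilde J^1+\rho(z)=\mu_\pi(o)\Big[\Big(\frac34-H(1-\gamma)\Big)xy-\frac y8\Big]+O(\tau/H).
$$
The main term is nonpositive for $x\le x_1$, and is at least $1/28$ at $x=y=1/2$. This proves property 2. ∎

### D.2 Proof of Theorem 12

Let $F(\theta)=J^\gamma(\pi_\theta)+\Omega(\theta)$ and $\xi_k=\tilde g_k-\nabla F(\theta^k)$. There is a finite $B$, independent of $k$, $N$ and $\theta$, that bounds $\|\nabla F\|_2$, $\|\nabla^2F\|_2$ and the norm of the single-episode estimator. Conditionally on the past, $\xi_k$ has mean zero and second moment at most $B^2/N$. For $\alpha^k\le1/B$, Taylor's theorem gives
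$$
F(\theta^{k+1})\ge F(\theta^k)+\alpha^k\nabla F(\theta^k)^T\xi_k-B(\alpha^k)^2\|\xi_k\|_2^2 .
$$
The partial sums of the middle terms form a martingale with variance at most $B^4\bar\alpha$. The sum of the terms $B(\alpha^k)^2\|\xi_k\|_2^2$ has mean at most $B^3\bar\alpha$. For small $\bar\alpha$, Kolmogorov's and Markov's inequalities show that, with probability at least $1-\delta$,
$$
F(\theta^k)>F(0)-\iota\quad\text{for all }k .
$$
Since $\Omega$ is maximized at $0$, this implies $J^\gamma(\pi_{\theta^k})>J^\gamma(\pi_0)-\iota$. By property 1, no iterate has $x(\pi_{\theta^k})\in[x_1,x_2]$.

The map $\theta\mapsto x(\pi_\theta)$ is Lipschitz, so for small $\bar\alpha$ one step changes it by less than $x_2-x_1$. It starts below $x_1$ and therefore stays below $x_1$. Property 2 completes the proof. ∎
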